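# Probabilistic Robustness Analysis — The Exact Number of Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample reuse constructs a robustness curve over the radii $[a/\lambda,a]$, in uncertainty dimension $d$, for the price of at most $1+d\ln\lambda$ ordinary grid points. We determine how far this can be improved. We allow every randomized adaptive algorithm that sees only the pass/fail outcome of each simulation, and we ask it to work for every requirement whose risk is at most a given $p\le1$. Put $M=1+\frac d2\ln\lambda$ and $\sigma^2=\max_{x\le p}x(1-x)$. As $\varepsilon/p\to0$ and $\delta\to0$, the optimal expected number of simulations for estimating the whole curve within $\varepsilon$, with confidence $1-\delta$, is
$$(2+o(1))\,\sigma^2M\varepsilon^{-2}\ln(M/\delta),$$
uniformly in $d$ and $\lambda$. In this limit, sample reuse can be improved by a factor approaching two, and by no more. A corresponding formula holds for every finite grid. The running minimum of the curve has the same cost if $\varepsilon M/p\to0$, and costs $(\frac12+o(1))\sigma^2M\varepsilon^{-2}\ln\frac{p}{\varepsilon\delta}$ if $\varepsilon M/p\to\infty$. The lower bounds hold already for Hurwitz stability under affine uncertainty, when the order of the system is unrestricted.

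## 1. Introduction

Randomized methods are now a standard way around the conservatism and the cost of worst-case robust control. One of their basic objects is the proportion
$$\mathbb P(r)=\mathrm{vol}\{X\in\mathcal B_r:\text{the requirement holds at }X\}\,/\,\mathrm{vol}(\mathcal B_r),$$
where $\mathcal B_r\subset\mathbb R^d$ is the uncertainty bounding set of radius $r$. We call $\mathbb P$ the *robustness curve* and its running minimum $\mathscr P$ the *robustness function*. Barmish, Lagoa and Tempo [1] showed that $\inf_{\rho\le r}\mathbb P(\rho)$ bounds from below the probability of meeting the requirement under every radially symmetric, non-increasing density on $\mathcal B_r$.

Chen, Zhou and Aravena introduced sample reuse in [5] to estimate $\mathbb P$ at many radii at once. In [6] they proved that it supplies $N$ samples at every point of an arbitrary grid in $[a/\lambda,a]$ with fewer than $N(1+d\ln\lambda)$ simulations on average. The cost divided by $N$ is their *equivalent number of grid points* (ENGP). The bound was extended to arbitrary nested sets in [4]. In [7], an ENGP independent of $d$ was obtained for a different robustness measure, together with an integral transform leading back to $\mathbb P$. All of these are upper bounds. They leave open whether a better choice of points, guided by earlier outcomes, could remove the factor $d\ln\lambda$ or reduce its coefficient.

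In this paper we find the optimal cost, including its leading constant. For the curve, *the optimal ENGP is $1+\frac d2\ln\lambda$*. The result is uniform over dimensions, grids and risk levels. For the robustness function we find the exact cost in two regimes, in one of which it is at least four times cheaper than the curve.

Several earlier ideas are close to ours.

- Cohen [9] studied all-distances sketches, which have the same structure as sample reuse. She showed that using their whole history halves the variance of cardinality estimates, and that this is essentially optimal for estimates made from the sketch. Our factor two has the same origin, but our lower bound covers all sampling strategies.
- Cheu, Sundaram and Ullman [8] proved that identifying the $\varepsilon$-skyline of $n$ ordered bandit arms takes $\Theta\big(n\varepsilon^{-2}\min\{\log\frac1{\varepsilon\delta},\log\frac n\delta\}\big)$ samples. This suggests the two logarithms of Theorem 3, and our staircase example follows their idea. Their bounds concern separate arms and leave the constants undetermined.
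- Our algorithm is a two-stage stratified design in the tradition of Neyman [13]. The lower bound uses Bakhvalov's device of a random integrand (see [11]) and, like Hoeffding [10], measures the sample size at a hypothesis lying between two alternatives.

Section 2 shows by an example where sample reuse loses information. Sections 3 and 4 give the exact costs of the curve and of the robustness function. Section 5 treats the discretization of the radius, and Section 6 describes the optimal algorithm for the curve. The theorems are proved in the appendices.

## 2. The Waste in Sample Reuse

Let $\mathcal B_r=r\mathcal B_1$, where $\mathcal B_1$ is compact, star-shaped about the origin and of positive volume. A *requirement* is a Borel function $\mathbb I:\mathbb R^d\to\{0,1\}$, with $1$ meaning violation. A *simulation* evaluates $\mathbb I$ at one point. The *risk* is $R(r)=1-\mathbb P(r)$. For a grid $r_1<\dots<r_m$, write
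$$v_j=\mathrm{vol}(\mathcal B_{r_j}),\qquad t_j=\ln v_j,\qquad R_j=R(r_j),\qquad S_j=\mathcal B_{r_j}\setminus\mathcal B_{r_{j-1}},$$
with $v_0=0$ and $S_1=\mathcal B_{r_1}$. We call $S_j$ the $j$-th *shell*.

Sample reuse starts with $N$ independent uniform points of $\mathcal B_{r_m}$. To pass from $r_j$ to $r_{j-1}$, it keeps the points lying in the smaller set and replaces the others by new uniform points of that set. It estimates $R_j$ by the fraction of violations among the $N$ current points. Its expected number of simulations is $Nm_{\rm eq}$, where [5, 6]
$$m_{\rm eq}=1+\sum_{j=2}^m\Big(1-\frac{v_{j-1}}{v_j}\Big).$$

Each of the $N$ points follows a Markov chain, which can also be read outward. From $r_{j-1}$ to $r_j$, the point is kept with probability $v_{j-1}/v_j$, whatever its position, and is otherwise replaced by a uniform point of $S_j$. Indeed, both rules give the same joint law to two consecutive states. This is reservoir sampling [14], and it discards valid results at random. It is better to keep them all and reduce their weights.

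For example, take $v_j/v_{j-1}=(N+1)/(N-1)$. Estimate $R_1$ from $N$ samples. Then draw a single uniform point $X_j$ from each further shell and apply exponential smoothing [3]:
$$\widehat R_j=\frac{N-1}{N+1}\widehat R_{j-1}+\frac2{N+1}\mathbb I(X_j).$$
Each $\widehat R_j$ is unbiased. By induction, the squares of its weights sum to exactly $1/N$. It therefore obeys the Hoeffding bound $2e^{-2N\varepsilon^2}$ of an $N$-sample average. Yet each shell costs one simulation, against $2N/(N+1)$ for sample reuse. We shall see that, asymptotically, no algorithm gains more for the curve.

## 3. Optimal Equivalent Number of Grid Points

Fix $p\in(0,1]$, and call a requirement *admissible* if $R_j\le p$ for all $j$. The choice $p=1$ imposes no restriction, while small $p$ describes the low-risk range of interest in design. Put
$$\bar p=\min(p,\tfrac12),\qquad \sigma^2=\bar p(1-\bar p),\qquad\text{so that}\quad p/4\le\sigma^2\le p .$$

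An algorithm may choose each point, and decide when to stop, using random numbers and all earlier outcomes. It is *valid for the curve* if, for every admissible requirement,
$$\Pr\{|\widehat R_j-R_j|\le\varepsilon\text{ for all }j\}\ge1-\delta .$$
Its *cost* is the supremum of its expected number of simulations over admissible requirements. Let $Q_{\rm curve}$ be the infimum of the costs of valid algorithms.

The grid enters through a single number,
$$M=\sum_{j=1}^m\tau_j=1+\sum_{j=2}^m\tanh\Big(\frac d2\ln\frac{r_j}{r_{j-1}}\Big),\qquad \tau_j=\frac{v_j-v_{j-1}}{v_j+v_{j-1}} .$$
This is the *magnitude* of the metric space $\{t_1,\dots,t_m\}\subset\mathbb R$, as computed by Leinster and Willerton [12, Theorem 4]. Set
$$\ell=\ln(M/\delta),\qquad \kappa=\sqrt{\varepsilon/p}+\delta+\ell^{-1/2}.$$
Constants in $O(\cdot)$ are absolute. Finally, a requirement is of *Hurwitz type* if $\mathbb I(X)=0$ exactly when $A_0+\sum_iX_iA_i$ is Hurwitz, for some real square matrices $A_i$ with $A_0$ Hurwitz.

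**Theorem 1.** *There is an absolute constant $\kappa_0>0$ such that, for every dimension, bounding set and grid, if $\kappa\le\kappa_0$ then*
$$Q_{\rm curve}=(1+O(\kappa))\,\frac{2\sigma^2M\ell}{\varepsilon^2}.$$
*The lower bound persists if only requirements of Hurwitz type, of unrestricted order and with risk at most $p$ throughout $[r_1,r_m]$, are considered.*

The proof is in Appendix A. To compare with sample reuse, we need its true cost under the same criterion.

**Theorem 2.** *If $\kappa\le\kappa_0$, the least $N$ for which sample reuse is valid for the curve is $(1+O(\kappa))\,2\sigma^2\ell/\varepsilon^2$. With this $N$, its cost is*
$$(1+O(\kappa))\,\frac{m_{\rm eq}}M\,Q_{\rm curve}.$$

The proof is in Appendix B. The two theorems have the following consequences.

**(a)** The optimal ENGP is $M$. Since $1-v_{j-1}/v_j=2\tau_j/(1+\tau_j)$, we always have $M\le m_{\rm eq}<2M$. As a grid on $[a/\lambda,a]$ is refined, $m_{\rm eq}\to1+d\ln\lambda$ and $M\to1+\frac d2\ln\lambda$. For the $30\times30$ complex block of [6], with $d=1800$ and $\lambda=10$, the ENGP falls from about $4146$ to about $2073$.

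**(b)** Over a whole range of radii, the linear dependence on $d\ln\lambda$ cannot be removed. In particular, the transform of [7] cannot give a dimension-free accuracy guarantee for $\mathbb P$ itself.

**(c)** A simultaneous guarantee costs the factor $\ln(M/\delta)$ in place of $\ln(1/\delta)$. The number $m$ of grid points plays no role.

## 4. Complexity of the Robustness Function

As in Theorem 5 of [6], we take the running minimum over the radii under study:
$$\mathscr P(r_j)=1-\max_{k\le j}R_k .$$
Define $Q_{\rm fun}$ like $Q_{\rm curve}$, with these $m$ numbers as the targets. Clearly $Q_{\rm fun}\le Q_{\rm curve}$.

**Theorem 3.** *Consider any sequence of problems in which $\varepsilon/p\to0$ and $\delta\to0$. The dimension, the bounding set, the grid and $p$ may all vary.*

**(I)** *If $\varepsilon M/p\to0$, then*
$$Q_{\rm fun}=(1+o(1))\,\frac{2\sigma^2M}{\varepsilon^2}\ln\frac M\delta .$$

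**(II)** *If $\varepsilon M/p\to\infty$, then*
$$Q_{\rm fun}=(1+o(1))\,\frac{\sigma^2M}{2\varepsilon^2}\ln\frac p{\varepsilon\delta}.$$

*Both lower bounds persist for the requirements of Hurwitz type described in Theorem 1.*

The proof is in Appendix C.

**Remark 1.** In case (II), computing the curve first costs $4\ln(M/\delta)/\ln\frac p{\varepsilon\delta}$ times too much, to leading order. There are two reasons. The running minimum can fall by $\varepsilon$ only about $p/\varepsilon$ times, which changes the logarithm. Between these falls, a shifted estimate remains correct unless the curve dips by $2\varepsilon$, which gives the factor four.

## 5. Error Control

Since the bounds are uniform in the grid, they pass to the continuum.

**Corollary 1.** *Theorems 1 and 3 hold with the grid replaced by the whole interval $[a/\lambda,a]$ and with $M=1+\frac d2\ln\lambda$.*

*Proof.* Lemma 2 of [6] gives $|\mathbb P(r)-\mathbb P(r')|\le d|\ln(r/r')|$. Take a grid on the interval with all $t_j-t_{j-1}\le\zeta$. Estimates on the grid give estimates on the interval, and conversely, with additional error at most $\zeta$. The same is true of running minima. The lower bounds need only requirements that are admissible on the whole interval. Now let $\zeta\to0$. ∎

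Remark 3 of [6] asks whether there is a best discretization. For the worst-case interpolation error, the numbers $\tau_j$ give the answer.

**Theorem 4.** *Let $a/\lambda=r_1<\dots<r_m=a$, with no restriction on the risk. The least worst-case uniform error in recovering $\mathbb P$ on $[a/\lambda,a]$ from its exact grid values is $\frac12\max_{j\ge2}\tau_j$. Hence the geometric grid is the unique best grid with $m$ points, and an error $\varepsilon<\frac12$ is attainable exactly when*
$$m\ge1+\frac{d\ln\lambda}{2\operatorname{artanh}(2\varepsilon)}.$$

The proof is in Appendix D. For small $\varepsilon$, this is about half the number of points used in Theorem 4 of [6].

## 6. An Optimal Algorithm

The smoothing rule of Section 2 ignores the risk level. To obtain the factor $\sigma^2$, we let a small pilot sample set the sampling rate in each shell. The parameters are $\eta\in(0,\frac1{10}]$ and $N\ge\eta^{-2}$.

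**Thinning.** Keep $r_m$. Going down the grid, keep a point whenever its log-volume is at least $\eta$ below that of the last point kept. Primes will refer to the thinned grid. We have $M'\le M$, because $\tanh$ is subadditive, and $\tau_i'\ge\tanh(\eta/2)\ge\eta/3$. Thus
$$m'\le3M/\eta,\quad\text{and each }v_k\text{ satisfies }v_k\le v_j'<e^\eta v_k\text{ for some }j.\tag{1}$$

**Pilot sample.** Simulate $\lceil\eta^2N\rceil$ uniform points of each shell $S_i'$. Let $c_i$ be the fraction of violations, and put
$$s_i=c_i(1-c_i)+\eta(c_i+p).$$

**Main sample.** On $S_i'$, set $c(X)=c_i$ and
$$\nu(X)=\frac{Ns_i}{\sigma^2(v_i'+v_{i-1}')}.$$
Simulate the points of a Poisson process $\Pi$ with intensity $\nu$. The mean number of them in $S_i'$ is $N\tau_i's_i/\sigma^2$.

**Estimation.** At each point of the original grid, return
$$\widehat R_k=\frac1{v_k}\Bigg[\int_{\mathcal B_{r_k}}c(X)\,dX+\sum_{X\in\Pi\cap\mathcal B_{r_k}}\frac{\mathbb I(X)-c(X)}{\nu(X)}\Bigg].$$

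**Theorem 5.** *For every admissible requirement, the expected number of simulations is at most $(1+14\eta)NM$. For all $0<u\le\eta^2p/5$,*
$$\Pr\Big\{\max_k|\widehat R_k-R_k|>u\Big\}\le\frac{12M}\eta\exp\Big(-(1-3\eta)\frac{Nu^2}{2\sigma^2}\Big).$$

The proof is in Appendix E and uses none of the other theorems.

## 7. Conclusion

For pass/fail simulations at high accuracy and confidence, the complexity found by Chen, Zhou and Aravena has the right order, and the optimal coefficient of $d\ln\lambda$ in the ENGP is one half. The robustness function is cheaper still when $\varepsilon M/p$ is large. We have not determined its leading constant when $\varepsilon M/p$ tends to a positive limit. Our lower bounds do not apply to systems of a fixed order, or to methods that read the system matrices.

## Appendix A. Proof of Theorem 1

Throughout, $\kappa$ is sufficiently small.

For the upper bound, apply Theorem 5 with $\eta=3\kappa$, $u=\varepsilon$ and
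$$N=\frac{2\sigma^2(1+\kappa)\ell}{(1-3\eta)\varepsilon^2}.$$
Its hypotheses follow from $\varepsilon\le\kappa^2p$. The failure probability is at most $\delta(4/\kappa)e^{-\kappa\ell}$, which is at most $\delta$ because $\kappa\ell\ge1/\kappa$.

The lower bound rests on four lemmas. For $g\in\mathbb R^m$, define the linear forms
$$R_j(g)=\frac1{v_j}\sum_{i\le j}(v_i-v_{i-1})g_i .$$
If $g_i$ is the violating fraction of $S_i$, these are the risks. With $v_{m+1}=\infty$ and $\tau_{m+1}=1$, define vectors $b^j$ and weights $\pi_j$ by
$$b^j_i=\frac{v_i+v_{i-1}}{v_j}\,\mathbf 1_{\{i\le j\}},\qquad \pi_j=\frac{v_j^2}{(v_j+v_{j-1})^2}-\frac{v_j^2}{(v_{j+1}+v_j)^2}\in(0,1].$$
Write $\pi(W)=\sum_{j\in W}\pi_j$.

**Lemma 1.** *We have*
$$R_k(b^j)=e^{-|t_j-t_k|},\qquad 0\le b_i^j\le2e^{-|t_j-t_i|},\qquad\sum_j\pi_j(b^j_i)^2=1,\qquad\sum_j\pi_j=M .$$
*If $W$ is a set of consecutive indices whose $t_j$ lie in an interval of length $K$, then $\pi(W)\le\frac54+\frac K2$.*

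*Proof.* The bound on $b_i^j$ is immediate, and the first two identities are telescoping sums. Next,
$$\pi_j=\tfrac14\big[(1+\tau_j)^2-(1-\tau_{j+1})^2\big]=\tau_j+\tfrac14\big[(1-\tau_j)^2-(1-\tau_{j+1})^2\big].$$
The last bracket telescopes, and $\tau_1=\tau_{m+1}=1$. This gives the total $M$, and also $\pi(W)\le\frac14+\sum_W\tau_j$. Bound the first $\tau_j$ of $W$ by $1$ and each later one by $(t_j-t_{j-1})/2$. ∎

**Lemma 2.** *Let $\mathbb I$ be a requirement, $\mu$ a finite Borel measure on $\mathbb R^d$, and $\zeta>0$. There is an affine matrix family whose instability indicator differs from $\mathbb I$ on a set of $\mu$-measure less than $\zeta$.*

*Proof.* Choose compact sets $K_0\subset\{\mathbb I=0\}$ and $K_1\subset\{\mathbb I=1\}$ whose union misses less than $\zeta$ of $\mu$. By the Stone–Weierstrass theorem, some polynomial $q=\sum_{|\alpha|\le n}q_\alpha X^\alpha$ is at least $1$ on $K_0$ and at most $-1$ on $K_1$.

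For each multi-index $\alpha\ne0$, choose $i=i(\alpha)$ with $\alpha_i>0$. The system
$$\dot z_0=-\theta\sum_{|\alpha|\le n}q_\alpha z_\alpha,\qquad \dot z_\alpha=-z_\alpha+X_i\,z_{\alpha-e_i}\quad(0<|\alpha|\le n)$$
is affine in $X$. At $\theta=0$ its matrix is triangular, with a simple eigenvalue $0$ and all other eigenvalues equal to $-1$.

For small $\theta>0$, uniformly on $K_0\cup K_1$, there is therefore one real eigenvalue $s$ near $0$, and the others are near $-1$. The eigenvector for $s$ has $z_\alpha=X^\alpha z_0/(1+s)^{|\alpha|}$, so $s=-\theta\,q\big(X/(1+s)\big)$. Thus $s<0$ on $K_0$ and $s>0$ on $K_1$. ∎

We next pass to a simpler model. A *profile* is a vector $g\in(0,p)^m$. A *coin algorithm* adaptively tosses $m$ coins, where coin $i$ shows $1$ with probability $g_i$. Put $\varepsilon_1=(1+\kappa)\varepsilon$. An output is *correct* for $g$ if it is within $\varepsilon_1$ of the target at every $j$. The target is $R_j(g)$ for the curve and $\max_{k\le j}R_k(g)$ for the robustness function.

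**Lemma 3.** *Let $a\ge r_m$. Suppose an algorithm is valid, with cost at most $Q$, on the requirements of Hurwitz type whose risk is at most $p$ on $[r_1,a]$. For any finite family of profiles, there is a coin algorithm with a bounded number of tosses that, on each profile of the family, makes at most $Q+1$ tosses on average and is correct with probability at least $1-2\delta$.*

*Proof.* Fix a small $\zeta>0$, and stop the algorithm after $T=\lceil Q/\zeta\rceil$ simulations. By Markov's inequality, this adds at most $\zeta$ to its failure probability.

Let $\mathbb I$ be any requirement with $\mathbb I(0)=0$ and $\sup_{[r_1,a]}R<p$. Let $\mu$ be the sum of Lebesgue measure on $\mathcal B_a$, a unit mass at $0$, and the expected counting measure of the points simulated under $\mathbb I$. Lemma 2 gives an instability indicator $\mathbb I'$ with $\mu\{\mathbb I\ne\mathbb I'\}$ as small as we wish. Then $\mathbb I'$ is of Hurwitz type, and its risk is uniformly close to that of $\mathbb I$ on $[r_1,a]$. Runs on $\mathbb I$ and $\mathbb I'$ with the same random numbers differ with probability at most $\mu\{\mathbb I\ne\mathbb I'\}$. So on $\mathbb I$ the stopped algorithm has cost at most $Q+\zeta$, and accuracy $\varepsilon+\zeta$ with probability at least $1-\delta-2\zeta$.

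Now split each $S_i$ into $n$ concentric subshells of equal volume. Declare each subshell violating with probability $g_i$, independently. The origin and the exterior of $\mathcal B_{r_m}$ never violate. By the law of large numbers and the monotonicity of the violating volume in $r$, the risk converges in probability as $n\to\infty$, uniformly on $[r_1,a]$. Its limit equals $R_j(g)$ at $r_j$ and never exceeds $\max_ig_i<p$.

A coin algorithm can imitate the run on this random requirement by tossing coin $i$ at the first visit to each subshell of $S_i$. Exceptional requirements add $o(1)$ to the failure probability and $T\cdot o(1)$ to the cost. Take $\zeta$ small and then $n$ large. ∎

The main step shows that many correct runs can be turned into incorrect ones by changing the profile slightly. Let $J\subset\{1,\dots,m\}$ be partitioned into *blocks*, and fix a set of signs, either $\{+1\}$ or $\{+1,-1\}$. A *configuration* $\xi$ contains, for each block, either nothing or one pair $(j,s)$, with $j$ in the block and $s$ a sign. Given $g^0$ and $h>0$, its profile is
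$$g(\xi)=g^0+h\sum_{(j,s)\in\xi}s\,b^j .$$

**Lemma 4.** *Let $\delta\le\kappa$, $\rho>0$, $D\ge1$ and $H=\ln\frac{\rho M}{D\delta}$. Assume the following.*

**(a)** *$h=O(\kappa p)$, $H\ge\frac12\kappa^{-2}$, and all coordinates of all $g(\xi)$ lie in $[(1-O(\kappa))\bar p,\ \bar p)$.*

**(b)** *$\pi(J)\ge(1-\kappa)M$, and $2\rho\,\pi(W)\le\kappa$ for every block $W$.*

**(c)** *To each triple $(y,\xi,j)$ such that the output $y$ is correct for $g(\xi)$ and $j$ lies in a block left empty by $\xi$, one can measurably assign a sign $s$ so that $y$ is incorrect for $g(\xi')$, where $\xi'=\xi\cup\{(j,s)\}$. Each pair $(y,\xi')$ arises from at most $D$ triples.*

*Then every algorithm as in Lemma 3 has $Q\ge(1-O(\kappa))\,2\sigma^2MH/h^2$.*

*Proof.* Draw $\xi$ with independent blocks, choosing each pair $(j,s)$ with probability $\rho\pi_j$. By (b), each block is empty with probability at least $1-\kappa$. Run the coin algorithm of Lemma 3 on $g=g(\xi)$.

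For a toss of coin $i$ with result $Y$, put
$$U=\frac{Y-g_i}{g_i(1-g_i)}.$$
Replacing $g_i$ by $g_i+x$ multiplies the probability of this result by $1+xU$. By (a), $|h\,b_i^jU|=O(\kappa)$. Adding either pair $(j,\pm1)$ to $\xi$ therefore multiplies the likelihood of the whole run by at least $e^{-F_j}$, where
$$F_j=h\Big|\sum b_i^jU\Big|+(1+O(\kappa))\frac{h^2}2\sum(b_i^jU)^2$$
and the sums range over the tosses made.

Given $\xi$ and the past, $U$ has mean zero and variance at most $(1+O(\kappa))/\sigma^2$. The number of tosses is bounded, so martingale orthogonality and Lemma 1 give
$$\sum_j\pi_j\,\mathbb E\Big(\sum b_i^jU\Big)^2=\sum_j\pi_j\,\mathbb E\sum(b_i^jU)^2=\mathbb E\sum U^2\le(1+O(\kappa))\frac{Q+1}{\sigma^2}.$$
This is where adaptivity drops out: after averaging over $j$, every toss carries the same information. With $x=h^2(Q+1)/(2\sigma^2M)$, the Cauchy–Schwarz inequality yields
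$$\sum_j\pi_j\,\mathbb EF_j\le(1+O(\kappa))\,M\big(\sqrt{2x}+x\big).\tag{2}$$

Let $E_j$ be the event that the output is correct and the block of $j$ is empty. Define $\alpha$ by $\alpha M=\sum_{j\in J}\pi_j\Pr(E_j)$. Then $1-O(\kappa)\le\alpha\le1$.

Adding $(j,s)$ multiplies the prior probability of a configuration by at least $\rho\pi_j$. By (c), this operation produces an incorrect run, and each incorrect run is produced at most $D$ times. Together with Jensen's inequality, this gives
$$2\delta D\ \ge\ \rho\sum_{j\in J}\pi_j\,\mathbb E\big[\mathbf 1_{E_j}e^{-F_j}\big]\ \ge\ \rho\alpha M\exp\Big(-\frac1{\alpha M}\sum_j\pi_j\,\mathbb EF_j\Big).$$
By (2), it follows that $\sqrt{2x}+x\ge(1-O(\kappa))H$. If $x<H$, then $\sqrt{2x}\le2\kappa H$ by (a). In all cases, therefore, $x\ge(1-O(\kappa))H$. The resulting bound on $Q+1$ exceeds $1/\kappa$, so the added $1$ can be absorbed. ∎

It remains to choose the configurations. Let $J$ contain all indices, with $j$ and $k$ in the same block when $\lfloor t_j\rfloor=\lfloor t_k\rfloor$. Allow both signs, and take
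$$h=(1+\kappa)\varepsilon_1,\qquad\rho=\kappa/4,\qquad g^0_i=\bar p-7h .$$
Lemma 1 gives $\pi(W)\le2$ for every block, so (b) holds. Since there is at most one pair per block, it also gives
$$|g_i(\xi)-g_i^0|\le2h\,(1+1+e^{-1}+e^{-2}+\cdots)\le6h.\tag{3}$$

For (c), choose $s=+1$ if $y_j\le R_j(g(\xi))$, and $s=-1$ otherwise. Then $|y_j-R_j(g(\xi'))|\ge h>\varepsilon_1$.

Suppose the same $(y,\xi')$ also arises from $(y,\tilde\xi,k)$. Since $y$ is correct for $g(\tilde\xi)$,
$$he^{-|t_j-t_k|}=|R_j(g(\xi'))-R_j(g(\tilde\xi))|\ge h-\varepsilon_1\ge\kappa h/2 .$$
Thus $|t_j-t_k|\le\ln(2/\kappa)$. A triple is determined by the pair removed from $\xi'$, and at most $2\ln(2/\kappa)+2\le1/\kappa$ pairs of $\xi'$ lie in this range. So we may take $D=1/\kappa$.

Then $H=\ell-\ln(4/\kappa^2)=(1-O(\kappa))\ell$. With (3), this verifies (a), and Lemma 4 gives the lower bound. ∎

## Appendix B. Proof of Theorem 2

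We use Bernstein's inequality in maximal form. Let the last term of a martingale $Z_k$ be either

- a sum of independent centered variables bounded by $b$, with total variance at most $V$; or
- a centered Poisson sum $\sum f(X)$, with $|f|\le b$ and $\int f^2\nu\le V$.

Its logarithmic moment generating function is at most $\theta^2V/(2-2|\theta|b/3)$ for $|\theta|<3/b$ (see [2, Chapter 2]). Doob's inequality then gives
$$\Pr\{\max_k|Z_k|>x\}\le2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).\tag{4}$$

*Sufficiency.* The outward description in Section 2 shows that $Z_k=v_k(\widehat R_k-R_k)$ is a martingale in $k$. Also, $N\widehat R_k$ is binomial, with variance at most $N\sigma^2$. Thin the grid with $\eta=\kappa$. Apply (4) up to each retained point, with $x=e^{-\kappa}\varepsilon v_j'$. By (1), the failure probability is at most
$$\frac{6M}\kappa\exp\Big(-\frac{Ne^{-2\kappa}\varepsilon^2}{2\sigma^2+2\varepsilon/3}\Big).$$
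This is at most $\delta$ for some $N=(1+O(\kappa))2\sigma^2\ell/\varepsilon^2$.

*Necessity.* Keep $r_1$. Going up the grid, keep a point whenever its log-volume exceeds that of the last point kept by at least $K=\ln(2/\kappa)$. If the new grid has $m^*$ points and magnitude $M^*$, then
$$M^*\ge(1-\kappa)m^*,\qquad M\le(1+K/2)\,m^* .$$
Hence $\ln(M^*/\delta)=(1-O(\kappa))\ell$.

The sample reuse estimates on the new grid involve at most $Nm^*$ points, whose positions do not depend on any outcome. Simulating only those points gives an algorithm for the new grid with cost at most $Nm^*$. It satisfies the hypothesis of Lemma 3 with $a=r_m$. The lower bound of Appendix A gives
$$Nm^*\ge(1-O(\kappa))\,2\sigma^2M^*\ell/\varepsilon^2,$$
which is the required bound on $N$. Multiplying $N$ by $m_{\rm eq}$ gives the cost. ∎

## Appendix C. Proof of Theorem 3

### Statement (I)

The upper bound follows from Theorem 1. For the lower bound, repeat the construction of Appendix A with $\kappa+\varepsilon M/p$ in place of $\kappa$, and with the base profile
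$$g_1^0=\bar p-24hM,\qquad g_j^0=R_{j-1}(g^0)+12h\quad(j\ge2).$$
We have
$$R_j(g^0)-R_{j-1}(g^0)=12h\,(1-v_{j-1}/v_j)\le24h\tau_j .$$
With (3), this places all coordinates of $g(\xi)$ in $[\bar p-30hM,\bar p)$, so (a) still holds.

Inequality (3) also gives $g_j(\xi)\ge R_{j-1}(g(\xi))$. Thus $R_j(g(\xi))$ is non-decreasing in $j$ for every $\xi$. The two targets coincide, and the rest of the argument is unchanged.

### Statement (II): lower bound

In both halves of (II), $\kappa$ is an arbitrary small constant, and assertions hold far enough along the sequence. We let $\kappa\to0$ at the end. Put $\ell_*=\ln\frac p{\varepsilon\delta}$.

Let $n=\lfloor\kappa^2p/\varepsilon\rfloor$, so that $n\to\infty$ and $M/n\to\infty$. Cut the indices into consecutive *segments*, closing a segment as soon as its $\pi$-mass reaches $M/n$. There are at most $n+1$ segments, each of mass at most $2M/n$. By Lemma 1, each closed segment has $t$-length at least $K=\ln(1/\kappa)$.

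Block $w$ consists of the indices of segment $w$ whose $t_j$ is at distance at least $K$ from both ends of the segment. The omitted mass is at most $(n+1)(K+3)=o(M)$. Allow only the sign $+1$, and take
$$h=\frac{2\varepsilon_1}{1-7\kappa},\qquad\rho=\frac{\kappa n}{4M},\qquad g_i^0=\gamma_w:=\bar p-(n+8-w)h\quad\text{on segment }w .$$
Inequality (3) remains true. Hence (b) holds, as do the conditions on $h$ and $g(\xi)$ in (a).

Let $f(w)$ be the last index of segment $w$. For $k$ in segment $w$,
$$R_k(g^0)=\gamma_w-h\sum_{w'<w}v_{f(w')}/v_k .$$
This is at most $\gamma_w$, and at least $\gamma_w-2\kappa h$ if $k$ is in block $w$. The pairs of $\xi$ outside segment $w$ are at distance at least $K$ from $t_k$ and from each other. By Lemma 1, together they add at most $4\kappa h$ to $R_k$. Since $\gamma_{w-1}+h=\gamma_w$, we conclude that
$$\max_{k\le f(w)}R_k(g(\xi))\ \begin{cases}\le\gamma_w+4\kappa h&\text{if block }w\text{ is empty},\\ \ge\gamma_w+(1-2\kappa)h&\text{otherwise.}\end{cases}$$

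The gap exceeds $2\varepsilon_1$. So no output is correct for two configurations that disagree about whether some block is empty. Removing different pairs from one $\xi'$ gives two such configurations. This proves (c) with $D=1$.

Now $H=\ln\frac{\kappa n}{4\delta}=(1-o(1))\ell_*\to\infty$, and Lemma 4 gives
$$Q_{\rm fun}\ge(1-O(\kappa))\,\sigma^2M\ell_*/(2\varepsilon^2).$$

### Statement (II): upper bound

Below, $C$ denotes constants depending only on $\kappa$. Cut the grid into consecutive *windows*, closing a window as soon as its sum of $\tau_j$ reaches $1/\kappa$. There are at most $\kappa M+1$ windows. Regarded as a grid of its own, a window $W$ has magnitude $M_W\le1/\kappa+2$, and $\sum_WM_W\le(1+O(\kappa))M$.

Apply Theorem 5 with $\eta=\kappa$ and rescale $N$. This gives an *$N$-run* on $W$, with expected cost at most $(1+O(\kappa))NM_W$ and
$$\Pr\{\text{some error on }W\text{ exceeds }u\}\le Ce^{-Nu^2/(2\sigma^2)}\qquad(0<u\le2\varepsilon).\tag{5}$$
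Put
$$\beta=\kappa\varepsilon,\qquad N_0=\frac{2\sigma^2(1+\kappa)\ell_*}{(2\varepsilon-4\beta)^2},\qquad N_1=\frac{4\sigma^2\ell}{\beta^2}.$$
With $\Lambda=\varepsilon M/p\to\infty$, we have $1\le N_1/N_0\le C(1+\ln\Lambda)$. Let $n$ be the least positive integer with $(4\kappa)^n\le\kappa N_0/N_1$. As $4\kappa\le\sqrt\kappa$,
$$\kappa^{-n}\le C(N_1/N_0)^2,\qquad n\le CN_1/N_0 .$$

*The algorithm.* Process the windows outward. Let $z$ be the maximum of $0$ and all estimates obtained so far from $N_1$-runs.

1. A *test* of the current window is an $N_0$-run. It is *high* if some estimate exceeds $z+3\beta$, and *low* otherwise.
2. Repeat independent tests, and *dismiss* the window as soon as lows outnumber highs.
3. If this has not happened after $2n$ tests, *accept* the window and make an $N_1$-run on it.

At the end, let $z_j$ be the maximum of $0$ and the $N_1$-run estimates at indices at most $j$. Return $z_j+\varepsilon-\beta$ as the estimate of $\max_{k\le j}R_k$.

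Given the past, let $q$ be the probability of a high test in the current window $W$, and let $R_W=\max_{k\in W}R_k$. By the gambler's ruin formulas, dismissal has probability at most $(1-q)/q$. If $q<\frac12$, the expected number of tests is at most $1/(1-2q)$. Acceptance follows from $n$ initial highs, and it requires at least $n$ highs among $2n$ tests. Its probability therefore lies between $q^n$ and $(4q)^n$.

*Validity.* Let $E$ be the event that all $N_1$-runs are accurate within $\beta$. By (5), $\Pr(E^c)\le C\delta^2/M$.

Call a window *dangerous* if $R_W>z+2\varepsilon-\beta$ when it is reached. For such a window, (5) gives $1-q\le Ce^{-(1+\kappa)\ell_*}$, and the probability of dismissal obeys a bound of the same form. A *mistake* is an inaccurate $N_1$-run or the dismissal of a dangerous window.

Before the first mistake, each dangerous window raises $z$ by more than $\varepsilon$, while $z\le p+\beta$. So at most $p/\varepsilon+2$ dangerous windows are reached up to and including the first mistake. The probability of a mistake is thus at most
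$$C\delta^2/M+C(p/\varepsilon)e^{-(1+\kappa)\ell_*}=o(\delta).$$
If there is no mistake, then
$$z_j-\beta\le\max_{k\le j}R_k\le z_j+2\varepsilon-\beta\quad\text{for all }j,$$
so all errors are at most $\varepsilon$.

*Cost.* If $q\le\kappa$, the expected cost of the window is at most
$$(1+O(\kappa))M_W\Big[\frac{N_0}{1-2\kappa}+(4\kappa)^nN_1\Big]\le(1+O(\kappa))M_WN_0 .$$

If $q>\kappa$, then $R_W>z+2\beta$. Otherwise a high test would need an error above $\beta$, which by (5) has probability $o(1)$. The expected cost of such a window is at most $CN_1$. This is at most $CN_1\kappa^{-n}$ times its probability of acceptance.

On $E$, each acceptance of such a window raises $z$ by more than $\beta$. The expected number of these acceptances is therefore at most
$$p/\beta+1+(\kappa M+1)\Pr(E^c)\le Cp/\varepsilon .$$
Windows with $q>\kappa$ thus contribute at most
$$C\,\frac p\varepsilon\Big(\frac{N_1}{N_0}\Big)^3N_0\le C\,\frac{(1+\ln\Lambda)^3}\Lambda\,MN_0=o(MN_0).$$
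The total cost is at most $(1+O(\kappa))MN_0=(1+O(\kappa))\,\sigma^2M\ell_*/(2\varepsilon^2)$. ∎

## Appendix D. Proof of Theorem 4

Let $V(v)$ be the violating volume inside the bounding set of volume $v$. This function is non-decreasing and $1$-Lipschitz. Put $x=V(v_j)-V(v_{j-1})$. For $v\in[v_{j-1},v_j]$,
$$\max\{0,\ x-(v_j-v)\}\le V(v)-V(v_{j-1})\le\min\{x,\ v-v_{j-1}\}.$$
This range has length at most $\min\{v-v_{j-1},v_j-v\}\le\tau_jv$. Its midpoint therefore determines the risk $V(v)/v$ within $\tau_j/2$.

Conversely, consider the two requirements violated exactly on the inner half and on the outer half of $S_j$, by volume. Their risks agree at all grid points and differ by $\tau_j$ at the volume $(v_{j-1}+v_j)/2$. So no rule has error below $\tau_j/2$.

Finally, $\tau_j=\tanh\frac{t_j-t_{j-1}}2$, and the $m-1$ gaps sum to $d\ln\lambda$. The largest gap is smallest exactly when all are equal. ∎

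## Appendix E. Proof of Theorem 5

Let $g_i$ be the violating fraction of $S_i'$. We drop the primes from $v_i'$, $\tau_i'$ and $R_i'$ when the index is $i$ or $j$.

*Cost.* By (1), the pilot sample has at most $6\eta NM$ points. Summation by parts, with $\tau_{m'+1}=1$, gives
$$\sum_i\tau_ig_i=\sum_i\frac{v_iR_i-v_{i-1}R_{i-1}}{v_i+v_{i-1}}=\sum_j\frac{\tau_j+\tau_{j+1}}2\,R_j\le pM'.$$
By concavity, $\sum_i\tau_ig_i(1-g_i)\le\sigma^2M'$ and $\mathbb E[c_i(1-c_i)]\le g_i(1-g_i)$. The expected size of the main sample is therefore
$$\frac N{\sigma^2}\sum_i\tau_i\,\mathbb Es_i\le NM\Big(1+\frac{2\eta p}{\sigma^2}\Big)\le(1+8\eta)NM .$$

*Pilot sample.* By (4), the event $|c_i-g_i|>\eta(g_i+p)/2$ has probability at most $2e^{-N\eta^4p/12}$. Since $u\le\eta^2p/5$ and $\sigma^2\ge p/4$, this is at most $2e^{-Nu^2/(2\sigma^2)}$.

Suppose none of these $m'$ events occurs. Then $g_i+p\le2(c_i+p)$, so $|c_i-g_i|\le\eta(c_i+p)$. Hence the mean of $(\mathbb I-c_i)^2$ over $S_i'$ satisfies
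$$g_i-2g_ic_i+c_i^2=c_i(1-c_i)+(g_i-c_i)(1-2c_i)\le s_i.\tag{6}$$

*Main sample.* Condition on such a pilot sample, and put $f=(\mathbb I-c)/\nu$. Then $Z_k=v_k(\widehat R_k-R_k)$ is the centered Poisson sum of $f$ over $\mathcal B_{r_k}$. It is a martingale along the original grid. On the $j$-th retained bounding set, (6) gives
$$\int f^2\nu\le\sum_{i\le j}\frac{\sigma^2(v_i^2-v_{i-1}^2)}N=\frac{\sigma^2v_j^2}N .$$
On the same set $|f|\le2v_j/(\eta N)$, because $s_i\ge\eta\sigma^2$.

Apply (4) up to this retained point, with $x=ue^{-\eta}v_j$. The probability that some $|Z_k|$ exceeds $x$ is at most
$$2\exp\Big(-\frac{Nu^2e^{-2\eta}}{2\sigma^2+4u/(3\eta)}\Big)\le2\exp\Big(-(1-3\eta)\frac{Nu^2}{2\sigma^2}\Big).$$
If this happens for no $j$, then (1) gives $|Z_k|\le uv_k$ at every point of the original grid. Adding the probabilities of the $2m'$ exceptional events, and using $m'\le3M/\eta$, completes the proof. ∎
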